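# Order Effects in Auditing Discrimination with Influence Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A predictive model can be audited by reweighting a disadvantaged group along influence functions until its disparities vanish, and then inspecting which features moved. With several metrics, the auditor must choose an order or a weighting. We ask whether this choice affects the result, given that every choice closes the same gaps. We compute the commutator of two corrections and determine the dimension of the set of possible results. Among combinations of the false positive, false negative and false discovery rates, only equalized odds is ambiguous. For a deterministic classifier, outside two degenerate cases, correcting false negatives earlier always yields a strictly lower base rate. We bound this effect sharply, both for small gaps and in the worst case, where arbitrarily close weights implicate different features.

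## 1. Introduction

Wang, Ustun and Calmon (henceforth WUC) explain the disparate impact of a fixed model through a *counterfactual distribution*: a reweighting of the minority group that minimizes a discrimination metric. They find one by repeatedly perturbing the group along the metric's influence function, and they regard the features that move most as potential proxies. Several metrics are handled by a linear combination of influence functions. Wang et al. (2019) suggest this recipe for equalized odds (Hardt et al., 2016), which requires equal false negative rates (FNR) and false positive rates (FPR).

When both gaps can be closed, the weights seem harmless, since every positive weighting of the absolute gaps has the same minimizers. Suppose, however, that two auditors lower both error rates of a group from 30% to 20%. One puts weight 0.51 on the FNR and the other 0.49. In the example of Section 5, the first finds that the group's base rate falls from 50% to 37%. The second finds that it rises to 63%, and points to a different feature.

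This paper determines when such order effects occur, in which direction, and how large they can be.

1. We show that the commutator of the FNR and FPR corrections points along the influence function of the *base rate*, up to further FNR and FPR corrections. A general formula gives the dimension of the set of results for families of ratio metrics (Propositions 1 and 2).
2. For deterministic classifiers, we characterize exactly the populations with an order effect, and prove that its direction is always the same (Proposition 3).
3. We prove two sharp bounds for these classifiers. To leading order, the effect is at most one quarter of the area between the two correction paths in logit ROC space (Proposition 4). In general, it is at most the gap in log diagnostic odds ratio, and any two distinct weights can approach this bound (Proposition 5).

**Related Work**

For linear constraints, order is irrelevant. Cyclic information projections converge to the projection onto the intersection (Csiszár, 1975). Mirror descent and Fisher–Rao flows also select a Bregman projection in linear problems (Gunasekar et al., 2018; Müller et al., 2024).

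The closest general theory is that of Li et al. (2022). They show that commuting gradient fields make the implicit bias of gradient flow independent of the loss, and they give a related necessary condition. We follow them in using Lie brackets. Our main results concern fields that fail to commute, for which we obtain the global sign and the sharp size of the dependence. The tools come from geometric control (Krener, 1974; Montgomery, 2002). Flows along influence functions also appear as universal least favorable submodels (van der Laan and Gruber, 2016).

Two familiar order effects are of a different kind. In successive applications of Jeffrey's rule, a later update can undo an earlier constraint (Diaconis and Zabell, 1982). In sequential decompositions of wage gaps, the order changes how a fixed total is divided (Fortin et al., 2011). Here all constraints hold at the end, and the final distribution itself changes.

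Base rates are central to fairness impossibility theorems (Kleinberg et al., 2016; Chouldechova, 2017). Deliberate manipulation of audits is studied by Lafargue et al. (2025).

## 2. Framework

Let $P$ be the input distribution of the minority group $S=0$, with finite support $\mathcal X$. We fix the model $h(x)=P_{\hat Y|X}(1|x)$ and the outcome probability $\eta(x)=P_{Y|X,S=0}(1|x)$. All distributions $Q$ below have full support on $\mathcal X$.

### 2.1 Ratio Metrics

We consider $K$ metrics of the form
$$R_i(Q)=\frac{\mathbb E_Q[a_i]}{B_i(Q)},\qquad B_i(Q)=\mathbb E_Q[b_i],\qquad b_i\ge0,\quad b_i\not\equiv0 .$$
The majority group supplies targets $r=(r_1,\dots,r_K)$, and $R_i-r_i$ is the $i$-th *gap*.

| Metric | $a$ | $b$ |
|---|---|---|
| False Negative Rate (FNR) | $(1-h)\eta$ | $\eta$ |
| False Positive Rate (FPR) | $h(1-\eta)$ | $1-\eta$ |
| False Discovery Rate (FDR) | $h(1-\eta)$ | $h$ |
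| Calibration Error (CAL) | $\lvert\eta-h\rvert$ | $1$ |

Table 1: The ratio metrics considered by WUC.

The influence function $\psi_F(x)$ of a smooth functional $F$ is its derivative at $Q$ toward the point mass at $x$. We write $\nabla F=Q\psi_F$ for the associated vector field and $\langle F,G\rangle=\mathbb E_Q[\psi_F\psi_G]$, so that $dG(\nabla F)=\langle F,G\rangle$. As computed by WUC,
$$\psi_i\triangleq\psi_{R_i}=\frac{a_i-R_ib_i}{B_i}.\tag{1}$$

### 2.2 Schedules

The algorithm of WUC repeatedly multiplies the current distribution by $1-\epsilon\sum_i\lambda_i\psi_i$. We study its small-step limit with exact expectations, and we allow the weights to vary.

**Definition 1.** A *schedule* is a Lipschitz curve $Q_s$ on a bounded closed time interval, with $Q_0=P$ and
$$\frac{d}{ds}\log Q_s=-\sum_i\lambda_i(s)\,\psi_i(Q_s)\tag{2}$$
almost everywhere, for bounded measurable $\lambda_i$. It is *complete* if its endpoint has $R=r$, and *monotone* if no $R_i$ ever increases.

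The endpoint of every complete schedule is a counterfactual distribution for all $K$ metrics at once. The question is whether these endpoints agree.

## 3. Commuting Influence Functions

The failure of two small corrections to commute is measured by their Lie bracket $[X,Y]=D_XY-D_YX$. All proofs are in Appendix A.

**Proposition 1.** *For any two ratio metrics,*
$$[\nabla R_i,\nabla R_j]\equiv\langle R_i,R_j\rangle\,\nabla\log\frac{B_i}{B_j}\pmod{\nabla R_i,\ \nabla R_j}.$$

For FNR and FPR, $\log(B_i/B_j)$ is the log-odds of the base rate. To count such hidden directions in general, let
$$\mathcal L=\operatorname{span}\{a_i,b_i\}_{i\le K},\qquad \mathcal N_r=\operatorname{span}\{a_i-r_ib_i\}_{i\le K},\qquad k(r)=\dim(\mathcal L/\mathcal N_r)-1 .$$

**Proposition 2.**

*(a) If complete schedules exist, their endpoints lie in a manifold of dimension $k(r)$. If $k(r)=0$, they all coincide.*

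*(b) Suppose that, at $P$, the $\psi_i$ are linearly independent and the graph with edges $\{i,j\}$ for $\langle R_i,R_j\rangle\neq0$ is connected. Then, for every $r$ close enough to $R(P)$ with all gaps positive, the endpoints of monotone complete schedules contain a manifold of dimension $k(r)$.*

The quotient $\mathcal L/\mathcal N_r$ is spanned by the denominators $b_i$. For targets in $(0,1)$, this gives the following classification.

- **FDR with FPR, FNR, or both: no order effect.** When the metrics involved are present, the quotient has the relations $r_{\rm FPR}(1-\eta)\equiv r_{\rm FDR}h$ and $(1-r_{\rm FNR})\eta\equiv(1-r_{\rm FDR})h$. So its dimension is at most one.
- **FNR with FPR: a curve of endpoints.** If $1,h,\eta,h\eta$ are linearly independent, then $k(r)=1$. Part (b) applies whenever $\mathbb E_P[\eta(1-\eta)(h-\mathrm{TPR})(h-\mathrm{FPR})]\ne0$, where $\mathrm{TPR}=1-\mathrm{FNR}$.

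## 4. Direction and Size of the Order Effect

From now on, $R_1=\mathrm{FNR}$ and $R_2=\mathrm{FPR}$. Define
$$t=\operatorname{logit}\mathrm{TPR},\qquad f=\operatorname{logit}\mathrm{FPR},\qquad z=\operatorname{logit}\mathbb E_Q[\eta],\qquad\delta=t-f .$$
Thus $\delta$ is the log diagnostic odds ratio. We write $t_0,f_0,\delta_0$ for the values at $P$, and use stars for the targets. The cells of the confusion matrix are $\mathrm{TP},\mathrm{FP},\mathrm{FN},\mathrm{TN}$.

**Assumption 1.** The classifier is deterministic, $h\in\{0,1\}$. All four cells and both gaps are positive at $P$, and some full-support distribution closes both gaps.

**Definition 2.** A *descent* is a complete schedule whose weights and gaps remain nonnegative. We single out three kinds.

- *FNR-first* closes the FNR gap with the FPR held fixed, and then closes the FPR gap with the FNR held fixed.
- *FPR-first* does the reverse.
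- The *$\lambda$-descent* uses the constant weights $(\lambda,1-\lambda)$ until one gap closes. It then holds that gap at zero while closing the other.

### 4.1 Direction

Call the population *degenerate* if $\eta$ is $\{0,1\}$-valued, or if $\eta$ is constant on one of the regions $\{h=1\}$ and $\{h=0\}$. For a nondegenerate population, every descent can be parametrized by $\delta\in[\delta_0,\delta^*]$ (Lemma 3). We call the function $t(\delta)$ its *route*. A higher route corrects the FNR earlier.

**Proposition 3.** *Under Assumption 1, if the population is degenerate, then any two complete schedules have the same endpoint. Otherwise, the three kinds of descent in Definition 2 exist, and the following hold.*

*(a) If two descents have distinct routes $t_1\ge t_2$, then the first ends at a strictly lower base rate.*

*(b) The endpoints of monotone complete schedules form an arc, parametrized by the base rate, whose ends are given by FNR-first and FPR-first.*

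*(c) For all $\lambda$ close enough to $1$ and $\lambda'$ close enough to $0$, the final values of $z$ satisfy*
$$z_\lambda\le z_{\text{FNR-first}}<z_{\text{FPR-first}}\le z_{\lambda'}.$$

The gaps may have any size, and the classifier need not be accurate.

### 4.2 Small Gaps

Let $\Delta$ and $\Gamma$ be the Gram determinants of $(\psi_t,\psi_f)$ and $(\psi_t,\psi_f,\psi_z)$ in $L^2(Q)$, and set
$$\kappa=\langle t,f\rangle\,\Gamma/\Delta^2.\tag{3}$$

**Proposition 4.** *Let $1,h,\eta,h\eta$ be linearly independent. If two schedules with $\int(|\lambda_1|+|\lambda_2|)\,ds\le\epsilon$ end at the same error rates, then their final values of $z$ satisfy*
$$z_1-z_2=\kappa(P)\oint t\,df+O(\epsilon^3).$$
*The loop follows the first schedule and returns along the second, and the implied constant depends on $(P,h,\eta)$.*

*If $h$ is deterministic, then $0\le\kappa<1/4$. For every positive confusion matrix, the supremum of $\kappa$ over deterministic instances with that matrix is exactly $1/4$.*

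For routes $t_1\ge t_2$, the loop integral is minus the area between them.

### 4.3 Arbitrary Gaps

Define
$$z_-=\log\frac{\mathrm{TP}_0}{\mathrm{FP}_0}-\log\frac{\mathrm{TPR}^*}{\mathrm{FPR}^*},\qquad z_+=z_-+\delta^*-\delta_0,$$
$$\lambda_c=\frac{\mathrm{FPR}_0(1-\mathrm{FPR}_0)}{\mathrm{FPR}_0(1-\mathrm{FPR}_0)+\mathrm{FNR}_0(1-\mathrm{FNR}_0)} .$$

**Proposition 5.** *Under Assumption 1, every descent ends with $z\in[z_-,z_+]$.*

*Conversely, fix any positive confusion matrix with $\mathrm{TPR}_0>\mathrm{FPR}_0$, and any targets in $(0,1)$ with both gaps positive. There are four-point populations $P_N$ with this confusion matrix, satisfying Assumption 1, that have two binary features $A,B$ whose prevalences tend to zero. As $N\to\infty$, the endpoint of the $\lambda$-descent behaves as follows.*

- *If $\lambda>\lambda_c$, then $z\to z_-$. The prevalence of $A$ tends to zero and that of $B$ has a positive limit.*
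- *If $\lambda<\lambda_c$, then $z\to z_+$. The prevalence of $B$ tends to zero and that of $A$ has a positive limit.*

The worst-case order effect is therefore exactly $\delta^*-\delta_0$. Since $\lambda_c$ can take any value in $(0,1)$, any two distinct weights approach opposite extremes on suitable populations.

## 5. Worked Example

Take a base rate of $1/2$, both error rates equal to $0.3$, and both targets equal to $0.2$. Then $\lambda_c=1/2$, $e^{z_-}=7/12$ and $e^{z_+}=12/7$. Table 2 lists the exact limits from Proposition 5 and its proof.

| | Minority | Counterfactual, $\lambda>1/2$ | Counterfactual, $\lambda<1/2$ |
|---|---|---|---|
| FNR and FPR | 3/10 | 1/5 | 1/5 |
| Base rate | 1/2 | 7/19 | 12/19 |
| FDR | 3/10 | 3/10 | 7/55 |
| Prevalence of $A$ | 0 | 0 | 1/3 |
| Prevalence of $B$ | 0 | 1/3 | 0 |

Table 2: Two audits of the same model and population, as $N\to\infty$. Both achieve equalized odds.

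## 6. Discussion

A counterfactual distribution for equalized odds reflects the auditor's schedule as well as the model and the population. For deterministic classifiers, Proposition 3 provides a simple check: running FNR-first and FPR-first brackets the base rate of every monotone audit.

The dependence can also be removed. If $\psi_i$ in (2) is replaced by the centered version of $a_i-r_ib_i$, then $\log(Q_s/P)$ stays in $\mathcal N_r$ up to a constant. Every complete schedule then ends at the information projection of $P$ onto $\{R=r\}$ (Csiszár, 1975). The steps are no longer steepest for the metrics themselves.

Our results concern the small-step limit with known $\eta$, and they do not account for resampling noise. The extremal populations in Proposition 5 have exponentially rare features, whereas the strict effect in Proposition 3 holds for every nondegenerate population. For randomized classifiers, Proposition 2 and the expansion in Proposition 4 apply, but we prove no global sign.

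## Appendix A. Proofs

### A.1 Proof of Proposition 1

In the coordinates $\log Q$, the field $\nabla R_i$ is $\psi_i$. Differentiating (1) along it gives
$$D_{\nabla R_i}\psi_j=-\langle R_i,R_j\rangle\frac{b_j}{B_j}-\langle R_i,\log B_j\rangle\,\psi_j .$$
Subtract the same expression with $i$ and $j$ exchanged. Modulo $\psi_i$ and $\psi_j$, the result is $\langle R_i,R_j\rangle(b_i/B_i-b_j/B_j)$. The last factor is the influence function of $\log(B_i/B_j)$. □

### A.2 Proof of Proposition 2

By (1) and (2), every schedule stays in
$$\mathcal E=\{Pe^g: g\in\mathcal L,\ \mathbb E_P[e^g]=1\}.$$
The constraint has positive derivative in the direction $b_1$. Hence $\mathcal E$ is a manifold of dimension $\dim\mathcal L-1$, with tangent space $\{Qg:g\in\mathcal L,\ \mathbb E_Q[g]=0\}$ at $Q$.

**(a)** The set $\mathcal E\cap\{R=r\}$ is defined by the equations $\mathbb E_Q[g]=0$, with $g$ ranging over a basis of $\mathcal N_r$. At a solution, the vectors $Qg$ are tangent to $\mathcal E$. The derivatives of the equations along these vectors form a positive definite Gram matrix. So the set is a manifold of dimension $k(r)$.

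Let $k(r)=0$, and let $Q,Q'$ belong to this set. On $\mathcal L$, the functionals $\mathbb E_Q$ and $\mathbb E_{Q'}$ vanish on the same hyperplane $\mathcal N_r$ and are positive at $b_1$. Thus $\mathbb E_Q=c\,\mathbb E_{Q'}$ on $\mathcal L$ for some $c>0$. Applying this to $\log(Q/Q')\in\mathcal L$ gives
$$\mathrm D_{\rm KL}(Q\|Q')=-c\,\mathrm D_{\rm KL}(Q'\|Q),\tag{4}$$
and therefore $Q=Q'$.

**(b)** Every $g\in\mathcal L$ has the form $\sum_ic_i\psi_i+\sum_ie_ib_i/B_i$, and its mean is $\sum_ie_i$. By Proposition 1 and connectivity, the fields $\nabla R_i$ and their brackets span the tangent space of $\mathcal E$ at $P$.

Near $P$, let $H_i$ be the combination of the $\nabla R_j$ with $dR_j(H_i)=\mathbb 1[i=j]$. The $H_i$ are another frame for the same span, so they and their brackets also span the tangent space.

We use the theorem of Krener (1974). It states that if smooth fields and their iterated brackets span the tangent space at a point, then the set reached from that point by following the fields forward, one at a time and within any given neighborhood, has nonempty interior.

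Apply it to the fields $-H_i$ in a small neighborhood of $P$ where all gaps are positive. We obtain a nonempty open set $O\subset\mathcal E$ reached by monotone schedules. For $r'\in R(O)$, the set $O\cap\{R=r'\}$ is a manifold of dimension $\dim\mathcal E-K$.

If $r$ is close to $R(P)$, the flow of $\sum_i(r_i-r_i')H_i$ exists on $O$ for unit time. It lowers every metric and embeds this manifold in $\{R=r\}$. For such $r$, the functions $a_i-r_ib_i$ are independent, so $\dim\mathcal E-K=k(r)$. □

### A.3 Lemmas for Equalized Odds

For FNR and FPR, $\mathcal L=\operatorname{span}\{1,h,\eta,h\eta\}$. If $\dim\mathcal L=4$, then $\mathcal E$ is a minimal three-parameter exponential family whose mean parameter is the confusion matrix. So $(t,f,z)$ are coordinates on it.

Let $\mathcal H=\operatorname{span}\{\nabla t,\nabla f\}$. Let $H_t,H_f\in\mathcal H$ be the fields on which $(dt,df)$ equals $(1,0)$ and $(0,1)$, respectively. Every schedule has velocity $\dot tH_t+\dot fH_f$.

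**Lemma 1.** *If $\dim\mathcal L=4$, then $(dt,df,dz)$ equals $(0,0,\kappa)$ on $[H_t,H_f]$.*

*Proof.* The first two values vanish because $t$ and $f$ have constant derivatives along both fields. So the bracket is orthogonal to $\mathcal H$.

Modulo $\mathcal H$, the bracket of sections of $\mathcal H$ is bilinear over smooth functions. Proposition 1 therefore gives $[\nabla t,\nabla f]\equiv\langle t,f\rangle\nabla z$. Changing frames gives $[H_t,H_f]\equiv\langle t,f\rangle\nabla z/\Delta$. Finally, the component of $\nabla z$ orthogonal to $\mathcal H$ has squared norm $\Gamma/\Delta$. □

Now let $h$ be deterministic. Let $m_j=Q(h=j)$, and let $\mu_j$ and $\tau_j^2$ be the mean and variance of $\eta$ given $h=j$. Set
$$u=\operatorname{logit}\mu_1,\qquad v=\operatorname{logit}\mu_0,\qquad w=\operatorname{logit}m_1,$$
and let $u_0,v_0$ be the values at $P$. Then
$$\delta=u-v,\qquad z=u-\log(\mathrm{TPR}/\mathrm{FPR}).\tag{5}$$
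The influence functions
$$\psi_u=\frac{h(\eta-\mu_1)}{m_1\mu_1(1-\mu_1)},\qquad\psi_v=\frac{(1-h)(\eta-\mu_0)}{m_0\mu_0(1-\mu_0)},\qquad\psi_w=\frac h{m_1}-\frac{1-h}{m_0}$$
are orthogonal, with squared norms
$$U=\frac{\tau_1^2}{m_1\mu_1^2(1-\mu_1)^2},\qquad V=\frac{\tau_0^2}{m_0\mu_0^2(1-\mu_0)^2},\qquad W=\frac1{m_0m_1}.$$
Since $t=w+\log\frac{\mu_1}{\mu_0}$ and $f=w+\log\frac{1-\mu_1}{1-\mu_0}$,
$$\begin{aligned}\psi_t&=\psi_w+(1-\mu_1)\psi_u-(1-\mu_0)\psi_v=\frac{h\eta}{\rm TP}-\frac{(1-h)\eta}{\rm FN},\\ \psi_f&=\psi_w-\mu_1\psi_u+\mu_0\psi_v=\frac{h(1-\eta)}{\rm FP}-\frac{(1-h)(1-\eta)}{\rm TN}.\end{aligned}\tag{6}$$

**Lemma 2.** *Suppose $\eta$ is nonconstant on both regions, or equivalently $\dim\mathcal L=4$. Then*
$$\Delta=W(U+V)+(\mu_1-\mu_0)^2UV,\qquad\Gamma=UVW,$$
$$\langle t,f\rangle=W-\mu_1(1-\mu_1)U-\mu_0(1-\mu_0)V=\mathbb E_Q\!\left[\eta(1-\eta)\Big(\frac h{\rm TP\cdot FP}+\frac{1-h}{\rm FN\cdot TN}\Big)\right].$$
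*In particular, $\langle t,f\rangle>0$ and $\kappa>0$ throughout $\mathcal E$ for a nondegenerate population.*

*Proof.* The two expressions for $\langle t,f\rangle$ come from the two forms in (6). In the basis $(\psi_w,\psi_u,\psi_v)$, the coefficient matrix of $(\psi_t,\psi_f)$ has minors $-1$, $1$ and $\mu_0-\mu_1$. The Cauchy–Binet formula then gives $\Delta$. By (5), replacing $\psi_z$ by $\psi_u$ leaves $\Gamma$ unchanged. The coefficient matrix of $(\psi_t,\psi_f,\psi_u)$ has determinant $\pm1$, which gives $\Gamma$. □

Let $\sigma$ be the logistic function. A schedule has velocity $p\nabla t-q\nabla f$, where $p=\lambda_1\sigma'(t)$ and $q=\lambda_2\sigma'(f)$. By (6),
$$\dot u=U\big(p(1-\mu_1)+q\mu_1\big),\qquad\dot v=-V\big(p(1-\mu_0)+q\mu_0\big).\tag{7}$$

Suppose the population is nondegenerate. On $\{h=j\}$, each $Q\in\mathcal E$ is proportional to $Pe^{\theta_j\eta}$, and $(t,\theta_1,\theta_0)\in\mathbb R^3$ are global coordinates. The maps $\theta_1\mapsto u$ and $\theta_0\mapsto v$ are increasing diffeomorphisms onto open intervals $I_1$ and $I_0$. Here $I_j$ runs between the extreme values of $\operatorname{logit}\eta$ on $\{h=j\}$, and
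$$\frac{du}{d\theta_1}=Um_1\mu_1(1-\mu_1),\qquad\frac{dv}{d\theta_0}=Vm_0\mu_0(1-\mu_0).\tag{8}$$

**Lemma 3.** *Under Assumption 1, for a nondegenerate population:*

*(i) All schedules with nonnegative weights and gaps stay in one compact set $\mathcal C\subset\mathcal E$ and have uniformly bounded $\int(p+q)\,ds$. Along them, $Q$ is a Lipschitz function of $\delta$.*

*(ii) Every Lipschitz path from $(t_0,f_0)$ to $(t^*,f^*)$ with $\dot t\ge0\ge\dot f$ is followed by exactly one schedule, and this schedule is a descent. Every $\lambda$-descent exists.*

*Proof.* (i) By (7), $u$ is nondecreasing and $v$ is nonincreasing. Also $t\le t^*$ and $f\ge f^*$, so $\delta_0\le\delta\le\delta^*$. Hence $t,f,u,v$ are bounded, and the confusion matrix stays in a compact set of positive matrices. This set depends only on the initial matrix and the targets.

By (7) and (8), both $\dot\theta_1$ and $-\dot\theta_0$ lie between two positive constant multiples of $p+q$. If $\int(p+q)\,ds$ could be arbitrarily large, then $\delta$ would approach $\sup I_1-\inf I_0$. This value exceeds $\delta^*$, because a full-support distribution closing both gaps has $u\in I_1$ and $v\in I_0$. So the integral is bounded, and so are $\theta_1$ and $\theta_0$. On the resulting compact set, (7) gives $\dot\delta\ge c(p+q)$ with $c>0$, which proves the Lipschitz claim.

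(ii) The velocity must be $\dot tH_t+\dot fH_f$. Its coefficients are
$$p=\frac{\langle f,f\rangle\dot t-\langle t,f\rangle\dot f}\Delta\ge0,\qquad q=\frac{\langle t,f\rangle\dot t-\langle t,t\rangle\dot f}\Delta\ge0 .$$
By (i), the solution stays in $\mathcal C$, so it extends to the whole path. In the first phase of a $\lambda$-descent, $p+q$ is bounded below, so one gap closes in finite time. The second phase follows a monotone segment, and the preceding argument applies. □

### A.4 Proof of Proposition 3

**Degenerate populations.** If $\eta$ is $\{0,1\}$-valued, then $\eta\psi_t=\psi_t$ and $\eta\psi_f=0$. So $\mathbb E_Q[\eta]$ is constant along every schedule. If $\eta$ is constant on a region, then $u$ or $v$ is constant, and (5) determines the final $z$. In either case, all endpoints have the same confusion matrix. Then (4) holds with $c=1$, so they coincide.

For nondegenerate populations, existence follows from Lemma 3.

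**(a)** We compare the two descents in coordinates adapted to the field $D=H_t+H_f$, which preserves $\delta$.

*Step 1: the flow of $D$ exists for all time.* By (6), the form
$$\frac{du}U+\frac{dv}V+(\mu_1-\mu_0)\frac{dw}W$$
vanishes on $\mathcal H$. Moreover, $du(D)=dv(D)$ and $1=dt(D)=dw(D)-(\mu_1-\mu_0)\,du(D)$. Solving these equations gives
$$du(D)=dv(D)=-(\mu_1-\mu_0)UV/\Delta .$$
Using (8), $\Delta\ge W\max(U,V)$ and $Wm_j\ge1$, we obtain
$$|d\theta_j(D)|\le\frac{|\mu_1-\mu_0|}{\mu_j(1-\mu_j)}\le|\delta|e^{|\delta|}.$$
The last inequality follows from the mean value theorem, since $\mu_1-\mu_0=\sigma(u)-\sigma(v)$ and $|(\log\sigma')'|\le1$. Thus $D$ is bounded along each of its trajectories in the coordinates $(t,\theta_1,\theta_0)$, and its flow exists for all time.

*Step 2: straightening $D$.* Let $\bar u(Q)$ be the value of $u$ where the $D$-trajectory through $Q$ meets $\{t=t^*\}$. By Step 1, $(t,\delta,\bar u)$ is a diffeomorphism from $\mathcal E$ onto the convex set
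$$\mathbb R\times\{(\delta,\bar u):\bar u\in I_1,\ \bar u-\delta\in I_0\}.$$
In these coordinates, $D=\partial_t$ and $-H_f=\partial_\delta+G\,\partial_{\bar u}$ for a smooth function $G$. Consequently,
$$(\partial_tG)\,\partial_{\bar u}=[D,-H_f]=-[H_t,H_f].$$
By Lemmas 1 and 2, $\partial_tG$ never vanishes. On $\{t=t^*\}$, equation (5) gives $dz(\partial_{\bar u})=1$, so $\partial_tG=-\kappa<0$ there. By connectedness, $\partial_tG<0$ everywhere.

*Step 3: comparison.* A descent has velocity $\dot tD-\dot\delta H_f$. Along the route $t_i$, therefore,
$$\frac{d\bar u_i}{d\delta}=G(t_i(\delta),\delta,\bar u_i).$$
The difference $e=\bar u_1-\bar u_2$ starts at zero and satisfies $e'=c(\delta)e+g(\delta)$, where $c$ is bounded and
$$g=G(t_1,\delta,\bar u_2)-G(t_2,\delta,\bar u_2)\le0 .$$
The routes are continuous and distinct, so $g<0$ on an interval. Variation of constants gives $e(\delta^*)<0$. At the endpoints $\bar u=u$, and (5) yields $z_1<z_2$.

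**(b)** FNR-first has route $t_+(\delta)=\min(f_0+\delta,t^*)$, and FPR-first has route $t_-(\delta)=\max(t_0,f^*+\delta)$. These differ because both gaps are positive. Every monotone route lies between them, so (a) bounds its final base rate.

Convex combinations of $t_+$ and $t_-$ are monotone routes, and their endpoints depend continuously on the coefficient. They therefore attain every intermediate base rate. Since $(t,f,z)$ are coordinates on $\mathcal E$, the base rate determines the endpoint.

**(c)** For $\lambda$ near $1$, the first phase has $\dot f=p\langle t,f\rangle-q\langle f,f\rangle>0$ throughout $\mathcal C$. So $t\ge f_0+\delta$ in this phase and $t=t^*$ afterward. The route is thus at least $t_+$. Similarly, for $\lambda'$ near $0$, the first phase has $\dot t<0$ and the route is at most $t_-$. Now apply (a). □

### A.5 Proof of Proposition 4

Translate $(t,f,z)$ so that $P$ is the origin. Let $\alpha=dz(H_t)$ and $\beta=dz(H_f)$. Along a schedule, $dz=\alpha\,dt+\beta\,df$.

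Both curves have length $O(\epsilon)$, so $z=\alpha(P)t+\beta(P)f+O(\epsilon^2)$ along them. Taylor expansion then gives
$$\alpha=\alpha(P)+t\,H_t\alpha(P)+f\,H_f\alpha(P)+O(\epsilon^2),$$
and likewise for $\beta$. Integrate along each curve and subtract. The exact differentials cancel and $\oint f\,dt=-\oint t\,df$, leaving
$$z_1-z_2=(H_t\beta-H_f\alpha)(P)\oint t\,df+O(\epsilon^3).$$
The coefficient is $dz([H_t,H_f])=\kappa(P)$, by Lemma 1.

For deterministic $h$, Lemma 2 gives $0\le\langle t,f\rangle<W$. Hence
$$0\le\kappa<\frac{W\cdot UVW}{W^2(U+V)^2}\le\frac14 .$$
Given a confusion matrix, place two equally likely points in region $j$, with $\eta=\mu_j\pm\tau_j$. Let $\tau_0,\tau_1\to0$ while keeping $U=V$. Then $\langle t,f\rangle\to W$ and $\Delta=2UW+O(U^2)$, so $\kappa\to1/4$. □

### A.6 Proof of Proposition 5

By (7), a descent ends with $u\ge u_0$ and $u=v+\delta^*\le u_0+\delta^*-\delta_0$. With (5), this proves $z\in[z_-,z_+]$.

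**Construction.** Let $\varepsilon_A=e^{-N/\mathrm{TP}_0}$ and $\varepsilon_B=e^{-N/\mathrm{TN}_0}$. For large $N$, define $P_N$ and $\eta$ by the following joint masses.

| Point | $h$ | Mass with $Y=1$ | Mass with $Y=0$ |
|---|---|---|---|
| $A$ | 1 | $\varepsilon_A$ | $0$ |
| $A^\circ$ | 1 | $\mathrm{TP}_0-\varepsilon_A$ | $\mathrm{FP}_0$ |
| $B$ | 0 | $0$ | $\varepsilon_B$ |
| $B^\circ$ | 0 | $\mathrm{FN}_0$ | $\mathrm{TN}_0-\varepsilon_B$ |

The two features are the indicators of $A$ and $B$. The population is nondegenerate. It satisfies Assumption 1 because $\sup I_1=\infty$.

Let $u_N=\operatorname{logit}\eta(A^\circ)$ and $v_N=\operatorname{logit}\eta(B^\circ)$, which tend to $u_0$ and $v_0$. For every $Q$,
$$e^u=e^{u_N}+\frac{Q(A)}{\rm FP},\qquad e^{-v}=e^{-v_N}+\frac{Q(B)}{\rm FN}.\tag{9}$$

Fix $\lambda\ne\lambda_c$, and rescale time so that $p+q=1$. All constants below are independent of $N$. As in the proof of Lemma 3, the four cells stay bounded away from zero. So do $Q(A^\circ)\ge\mathrm{FP}$ and $Q(B^\circ)\ge\mathrm{FN}$.

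**Step 1: growth of the rare points.** Let $\alpha=\log(Q_s(A)/\varepsilon_A)$ and $\beta=\log(Q_s(B)/\varepsilon_B)$. Then
$$\alpha\le N/\mathrm{TP}_0,\qquad\beta\le N/\mathrm{TN}_0.\tag{10}$$
By (6), $\dot\alpha=p/\mathrm{TP}\ge0$ and $\dot\beta=q/\mathrm{TN}\ge0$, while
$$\frac d{ds}\log Q_s(B^\circ)=(1-\eta(B^\circ))\big(\dot\beta-e^{v_N+t}\dot\alpha\big).$$
Since $\log Q_s(B^\circ)$ is bounded, at all times
$$\beta=e^{v_N}\int e^t\,d\alpha+O(1).\tag{11}$$

**Step 2: $t$ settles while the rare points are small.** Throughout the descent, $t$ lies in $J=[f^*+\delta_0,t^*]$, whose interior contains $t_0$. Define
$$\Lambda(t)=\frac{\sigma'(t-\delta_0)}{\sigma'(t)+\sigma'(t-\delta_0)}.$$
This function is strictly increasing, because $\delta_0>0$ and $\sigma'$ is strictly log-concave. Also $\Lambda(t_0)=\lambda_c$. Let $\bar t$ minimize $|\Lambda-\lambda|$ over $J$. Then $\bar t-t_0$ has the sign of $\lambda-\lambda_c$. Fix $\gamma>0$ with $2\gamma<|\bar t-t_0|$.

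For a small constant $\rho>0$, let $s_\rho$ be the first time at which $Q(A)+Q(B)=\rho$. Until then, $U,V=O(\rho)$, and (9) gives $\delta=\delta_0+O(\rho)$. For small $\rho$, the descent cannot finish before $s_\rho$.

By (6), both $\dot t$ and $\dot f$ equal $W(p-q)+O(\rho)$ before $s_\rho$. In the constant-weight phase,
$$p-q=\frac{(\sigma'(t)+\sigma'(t-\delta_0))(\lambda-\Lambda(t))+O(\rho)}{\lambda\sigma'(t)+(1-\lambda)\sigma'(f)} .$$
Choose $\rho$ small enough that, in this phase and whenever $|t-\bar t|\ge\gamma$, both $\dot t$ and $\dot f$ have the sign of $\bar t-t$ and are bounded away from zero. As long as this phase lasts and $s\le s_\rho$, the coordinate $t$ enters $[\bar t-\gamma,\bar t+\gamma]$ within a bounded time $T$ and remains there.

If this phase ends before $s_\rho$, it ends with $|t-\bar t|\le\gamma$:

- If it ends at $t=t^*$, then $t\ge\bar t$, and $\dot t\ge0$ forces $t<\bar t+\gamma$.
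- If it ends at $f=f^*$, then $t=\min J+O(\rho)\le\bar t+\gamma$, and $\dot f\le0$ forces $t>\bar t-\gamma$.

In the second phase, $t$ or $f$ is constant, so $t$ moves by only $O(\rho)$ before $s_\rho$. For sufficiently small $\rho$, we conclude that
$$|t-\bar t|\le2\gamma\qquad\text{for }T\le s\le s_\rho.\tag{12}$$

**Step 3: only one rare point becomes common.** Before time $T$, the function $\alpha$ grows by $O(1)$. At time $s_\rho$, one of $Q(A),Q(B)$ is at least $\rho/2$, so one of $\alpha,\beta$ can grow by at most $\log(2/\rho)$ afterward. By (11) and the boundedness of $t$, the other also grows by $O(1)$.

Combining (11) and (12), the endpoint satisfies
$$e^{v_N+\bar t-2\gamma}\alpha-O(1)\le\beta\le e^{v_N+\bar t+2\gamma}\alpha+O(1).$$
Note that $e^{v_0+t_0}=\mathrm{TP}_0/\mathrm{TN}_0$.

If $\lambda>\lambda_c$, the lower bound and (10) give
$$\mathrm{TP}_0\,\alpha\le\big(e^{t_0-\bar t+2\gamma}+o(1)\big)N .$$
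The exponential factor is below one, so $Q(A)=e^{\alpha-N/\mathrm{TP}_0}\to0$. By (9), $u\to u_0$, and hence $z\to z_-$ and $v\to u_0-\delta^*$. In particular, the final confusion matrix converges to a positive matrix. Equation (9) also gives
$$Q(B)/\mathrm{TN}=1-e^{v-v_N}\to1-e^{-(\delta^*-\delta_0)}>0 .$$

If $\lambda<\lambda_c$, the upper bound and (10) give $\mathrm{TN}_0\,\beta\le(e^{\bar t-t_0+2\gamma}+o(1))N$, so $Q(B)\to0$. Then $v\to v_0$ and $z\to z_+$, and
$$Q(A)/\mathrm{TP}=1-e^{u_N-u}\to1-e^{-(\delta^*-\delta_0)}>0 .\qquad\square$$

## References

A. Chouldechova. Fair prediction with disparate impact: A study of bias in recidivism prediction instruments. *Big Data*, 5(2):153–163, 2017.

I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

P. Diaconis and S. L. Zabell. Updating subjective probability. *Journal of the American Statistical Association*, 77:822–830, 1982.

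N. Fortin, T. Lemieux, and S. Firpo. Decomposition methods in economics. In *Handbook of Labor Economics*, volume 4A, 2011.

S. Gunasekar, J. Lee, D. Soudry, and N. Srebro. Characterizing implicit bias in terms of optimization geometry. In *ICML*, 2018.

M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NeurIPS*, 2016.

J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. arXiv:1609.05807, 2016.

A. J. Krener. A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. *SIAM Journal on Control*, 12(1):43–52, 1974.

V. Lafargue, A. Laurindo Monteiro, E. Claeys, L. Risser, and J.-M. Loubes. Exposing the illusion of fairness: Auditing vulnerabilities to distributional manipulation attacks. arXiv:2507.20708, 2025.

Z. Li, T. Wang, J. D. Lee, and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. arXiv:2207.04036, 2022.

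R. Montgomery. *A Tour of Subriemannian Geometries, Their Geodesics and Applications*. American Mathematical Society, 2002.

J. Müller, S. Çaycı, and G. Montúfar. Fisher–Rao gradient flows of linear programs and state-action natural policy gradients. arXiv:2403.19448, 2024.

M. van der Laan and S. Gruber. One-step targeted minimum loss-based estimation based on universal least favorable one-dimensional submodels. *International Journal of Biostatistics*, 12(1):351–378, 2016.

H. Wang, B. Ustun, and F. P. Calmon. Auditing discrimination with influence functions. Manuscript.

H. Wang, B. Ustun, and F. P. Calmon. Repairing without retraining: Avoiding disparate impact with counterfactual distributions. In *ICML*, 2019.
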